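\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\umin}{u_{\min}}
\newcommand{\vmin}{v_{\min}}

\title{A Short Proof of the Approximate ``Law of One Price''
in Random Assignment Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an assignment game with $n$ firms and at least $n$ workers, whose
productivities are i.i.d.\ on $[0,1]$ with a continuous positive density.
Hassidim and Romm showed that with probability $1-O(1/n)$, in every core
allocation, any two agents on the same side have payoffs within
$O(\log^2(n)/n)$ of each other. We give a one-page proof of their theorem. A
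single union bound shows that the ratio of low-profit firms to low-salary
workers halves whenever the cutoff price rises by a small step. The proof
constructs no paths and treats all numbers of workers at once. Under the same
assumptions, a separate elementary argument gives the bound $O(\log(n)/n)$,
whose order is best possible in balanced markets.
\end{abstract}

\section{Introduction} \label{sec:introduction}

Competition should lead interchangeable workers to earn the same salary. When
every firm-worker pair has its own idiosyncratic productivity, workers are no
longer interchangeable, and one may ask how much of this principle survives.

\citet{hr2014} answered this question in the assignment game of
\citet{ss1971}. In their model each of $n$ firms can hire one of $n+k$
workers, where $k \geq 0$, and productivities are drawn independently from a
continuous positive density on $[0,1]$. They proved that with probability
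$1-O(1/n)$, throughout the core, both salaries and profits vary by at most
$O(\log^2(n)/n)$.

Our main contribution is a short proof of this theorem, with the same
assumptions, bound and error probability. Fix a price $t$, and count the firms
that make less than $1-t$ and the workers who earn at most $t$. Raising $t$
lowers the first count and raises the second. Neither count has to change by a
constant factor in a given step, but their \emph{ratio} does: it halves each
time $t$ rises by a suitable multiple of $\log(n)/n$. After $O(\log n)$ steps
no firm is left, and the theorem follows. The only probabilistic input is that
a block of the productivity matrix with no entry close to $1$ has at most half
the area of the diagonally opposite block.

The proof also shows directly that the short side of an unbalanced market
collects nearly all of the surplus. As a supplement, we remove one logarithm
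from the bound in the same model. This takes a longer argument, on which the
main proof does not depend.

Section~\ref{sec:related} compares our proof with earlier ones, and
Section~\ref{sec:model} sets up the model. The whole proof is in
Section~\ref{sec:main}, and Section~\ref{sec:applications} draws two
consequences from it. Section~\ref{sec:tight} gives the sharper bound, and
Section~\ref{sec:conclusion} contains closing remarks.

\section{Related Work} \label{sec:related}

The closest work is \citet{hr2014}, where firms point to their favorite
workers and workers point to their employers. The proof there establishes
expansion for small sets of firms, for large sets of firms and for small sets
of workers, with a further version for $k>n$. It then estimates the
productivity of a firm's favorites, and joins two firms by searching from both
ends until the searches meet. Salaries are treated separately for $k=0$,
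$0<k\leq n$ and $k>n$.

Similar arguments appeared earlier for the random assignment problem with a
square matrix of uniform costs. \citet[Section~10]{talagrand1995} used
expansion to find short alternating cycles, and so bounded the costs used by
an optimal assignment. \citet{fs2007} added a large deviation estimate along
alternating paths and obtained the order $\log(n)/n$; see also
\citet[Lemmas~7--9]{fj2015}. These arguments build paths in two phases, each
with its own expansion condition. More recently, \citet{mordant2026} computed
the exact law of a canonical dual solution for square matrices of uniform
costs, on the way to a central limit theorem.

Our proof also rests on expansion and on a logarithmic number of steps, and we
owe that idea to the path arguments above. The simplification comes from
tracking the ratio of two level sets of the payoffs. One inequality then
replaces the separate expansion estimates, and there is no need for favorite
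lists, paths, phases or cases according to $k$. That inequality has the form
of the eigenvalue bound of \citet{haemers1995} for two vertex sets with no
edge between them. We prove it by the usual count of cuts that shows a random
graph to be connected.

We claim no priority for the rate $\log(n)/n$ in Section~\ref{sec:tight}.
Besides \citet{fs2007}, there is a later version of the Hassidim--Romm paper
\citep{rh2015} which, as we recall it, carries their method over to assignment
games. Our argument for this rate combines three familiar devices: leaving one
row out, discarding a set that expands badly \citep[see][]{krivelevich2019},
and the comparison of two stable outcomes in \citet{dg1985}. The size of the
core in a different random assignment market is studied by \citet{kss2014}.

\section{Model and Notation} \label{sec:model}

A market consists of a set $F$ of $n$ firms, a set $W$ of $n+k$ workers, and
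productivities $\alpha_{ij}$ for $i\in F$ and $j\in W$. Here $k=k(n)\geq 0$ is
arbitrary, and the market is \textbf{balanced} if $k=0$. The productivities
are i.i.d.\ with a fixed density $g$ on $[0,1]$ that is continuous and
strictly positive. Put $\gamma=g(1)/2$, so that
$\Pr(\alpha_{ij}\geq 1-x)\geq\gamma x$ for all small $x\geq0$. Logarithms are
natural unless a base is shown. We take $n$ to be large, and all implicit
constants depend on $g$ only.

An \textbf{allocation} $(\mu,u,v)$ is a matching $\mu$ together with a
division of its output into profits $u_i$ and salaries $v_j$. It is a
\textbf{core allocation} if no coalition can, on its own, make all its members
better off. By \citet{ss1971}, core allocations exist and are characterized by
the following conditions.\footnote{Section~\ref{sec:main} uses only their
necessity, which is immediate. Since no single agent and no pair can block,
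payoffs are nonnegative and (C2) holds. Summing (C2) over the matched pairs
already exhausts the output, which gives the rest.}
\begin{enumerate}
\item[(C1)] Payoffs are nonnegative, and unmatched agents get $0$.
\item[(C2)] $u_i+v_j\geq\alpha_{ij}$ for every firm $i$ and worker $j$.
\item[(C3)] $u_i+v_j=\alpha_{ij}\leq 1$ if $i$ employs $j$.
\end{enumerate}
We write $\umin$ for the lowest profit and $\vmin$ for the lowest salary.

\section{An approximate law of one price} \label{sec:main}

\begin{theorem}[\citealp{hr2014}] \label{th:main}
For some constant $c$, the following holds with probability $1-O(1/n)$. In
every core allocation,
\begin{enumerate}
\item $|u_i-u_{i'}|\leq c\log^2(n)/n$ for all firms $i,i'$, and
\item $|v_j-v_{j'}|\leq c\log^2(n)/n$ for all workers $j,j'$.
\end{enumerate}
\end{theorem}

Let $\eps=9\log(n)/(\gamma n)$, so that
\begin{equation} \label{eq:tail}
\Pr(\alpha_{ij}\geq 1-\eps)\geq\frac{9\log n}{n}.
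\end{equation}
Let $W_0$ consist of the first $m=\min\{n+k,\,n+1\}$ workers. For
$A\subseteq F$ and $B\subseteq W_0$, call the block $A\times B$ \textbf{poor}
if $\alpha_{ij}<1-\eps$ for all $i\in A$ and $j\in B$.

\begin{claim} \label{cl:blocks}
With probability $1-O(1/n)$, every poor block, with $a$ firms and $b$ workers
say, satisfies
\begin{equation} \label{eq:blocks}
ab\leq\tfrac12(n-a)(m-b).
\end{equation}
\end{claim}

\begin{proof}
For a block of size $a\times b$, let $s$ be the larger of $\min\{a,n-a\}$ and
$\min\{b,m-b\}$. The sum $ab+(n-a)(m-b)$ is at least $m\min\{a,n-a\}$ and at
least $n\min\{b,m-b\}$, hence at least $ns$. A block that violates
\eqref{eq:blocks} therefore has $3ab>ns$, and by \eqref{eq:tail} it is poor
with probability at most $e^{-9ab\log(n)/n}\leq n^{-3s}$.

Each side of the block is specified by listing at most $s$ agents and saying
whether they form that side or its complement. So at most $4(n+2)^{2s}$ blocks
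have a given $s$. For $s=0$ the only violating block is $F\times W_0$, which
is poor with probability at most $n^{-9n}$. The claim thus fails with
probability at most
\[
n^{-9n}+\sum_{s\geq1}4(n+2)^{2s}\,n^{-3s}=O(1/n). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume the conclusion of Claim~\ref{cl:blocks}, and take any core allocation.
For $r=0,1,2,\dots$ put $t_r=\vmin+r\eps$, and let $a_r$ and $b_r$ be the
sizes of
\[
A_r=\{i\in F: u_i<1-t_r\}
\qquad\text{and}\qquad
B_r=\{j\in W_0: v_j\leq t_r\}.
\]
We have $b_r\geq1$, because $W_0$ either is all of $W$ or contains an
unemployed worker.

A worker in $W_0\setminus B_r$ earns more than $t_r\geq0$, so she is employed,
and by (C3) her employer is in $A_r$. Hence $a_r+b_r\geq m\geq n$ for every
$r$. By (C2) the block $A_{r+1}\times B_r$ is poor, since
$\alpha_{ij}\leq u_i+v_j<1-\eps$ on it. Together these two facts give
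\[
a_{r+1}\,b_r\;\leq\;\tfrac12(n-a_{r+1})(m-b_r)\;\leq\;\tfrac12\,b_{r+1}\,a_r,
\qquad\text{that is,}\qquad
\frac{a_{r+1}}{b_{r+1}}\leq\frac12\cdot\frac{a_r}{b_r}.
\]
For $R=\lceil2\log_2(n+1)\rceil$ we get $a_R\leq2^{-R}nm<1$. So $A_R$ is
empty, which means that
\begin{equation} \label{eq:floor}
\umin+\vmin\geq1-\delta
\end{equation}
for $\delta=R\eps=O(\log^2(n)/n)$.

By (C3) and \eqref{eq:floor}, a matched firm makes at most
$1-\vmin\leq\umin+\delta$, and an employed worker earns at most
$1-\umin\leq\vmin+\delta$. Unmatched agents get $0$. Thus any two payoffs on
the same side differ by at most $\delta$.
\end{proof}

\section{Applications} \label{sec:applications}

\subsection{Division of the surplus}

Inequality \eqref{eq:floor} controls the level of payoffs as well as their
dispersion. It therefore yields the two corollaries of \citet{hr2014} without
a separate estimate of the total surplus.

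\begin{corollary} \label{cor:shares}
With probability $1-O(1/n)$, every salary and the workers' share of the
surplus are $O(\log^2(n)/n)$, in every core allocation if $k\geq1$, and in the
firm-optimal core allocation if $k=0$.
\end{corollary}

\begin{proof}
If $k\geq1$, some worker is unemployed, so $\vmin=0$. If $k=0$ and $\vmin>0$,
then everyone is matched, and moving $\vmin$ from each worker to her employer
preserves (C1)--(C3). So the firm-optimal allocation also has $\vmin=0$. By
\eqref{eq:floor} and (C3), each firm then keeps at least $1-\delta$ and pays
at most $\delta$.
\end{proof}

\subsection{Other distributions}

\begin{corollary} \label{cor:general}
Suppose only that the productivities are independent, lie in $[0,1]$, and
satisfy \eqref{eq:tail} for some $\eps=\eps(n)\geq0$. With probability
$1-O(1/n)$, in every core allocation, payoffs on the same side differ by at
most $\lceil2\log_2(n+1)\rceil\,\eps$.
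\end{corollary}

\begin{proof}
Section~\ref{sec:main} used nothing else about the productivities.
\end{proof}

For example, if the productivities are i.i.d.\ from a fixed distribution on
$[0,1]$ with an atom at $1$, we may take $\eps=0$. The law of one price is
then exact with probability $1-O(1/n)$, in line with a remark of
\citet{hr2014}.

\section{A tighter bound} \label{sec:tight}

We return to the model of Section~\ref{sec:model}. To save a logarithm we take
one step of size $\eps$ on each side of the market, and make all other steps
of order $1/n$.

\begin{theorem} \label{th:tight}
With probability $1-O(1/n)$, every core allocation satisfies \eqref{eq:floor}
with $\delta=O(\log(n)/n)$. Consequently, Theorem~\ref{th:main} and
Corollary~\ref{cor:shares} hold with $\log(n)$ in place of $\log^2(n)$.
\end{theorem}

The consequences follow from \eqref{eq:floor} exactly as before. Keep $\eps$
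and $R$ as in Section~\ref{sec:main}, and put
\[
\theta=\frac{200}{\gamma n},\qquad
\eta=2\eps+(2R+1)\theta=O\left(\frac{\log n}{n}\right).
\]

\subsection{Balanced markets}

Let $k=0$. Almost surely all productivities are positive and distinct
matchings have distinct outputs, and we assume this. The matching of a core
allocation is then perfect, by (C1) and (C2). Summing (C2) and (C3) shows that
when one of its pairs is deleted, what remains is the unique optimal matching
of the remaining agents.

Let $\mathcal E$ be the event that every block with at least $n/10$ firms and
at least $n/10$ workers has an entry of at least $1-\theta$. It fails with
probability at most $4^n(1-200/n)^{n^2/100}\leq(4/e^2)^n$.

\begin{claim} \label{cl:tenth}
With probability $1-O(n^{-2})$, in every core allocation at least $n/10$ firms
make at most $\umin+\eps+R\theta$.
\end{claim}

\begin{proof}
Fix a firm $i$ and a worker $j$. Let $F'=F\setminus\{i\}$, and let $\nu$ be
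the optimal matching of $F'$ to $W\setminus\{j\}$. For $S\subseteq F'$ define
\[
N(S)=S\cup\{y\in F':\alpha_{x,\nu(y)}\geq1-\theta\text{ for some }x\in S\}.
\]
Among the subsets of $F'$ of size at most $n/5$, let $Z$ maximize
$2|Z|-|N(Z)|$, with ties broken by a fixed rule. Neither $\nu$ nor $Z$ depends
on row $i$ of $\alpha$, and $|F'\setminus Z|\geq n/2$. Conditioning on the
other rows and using \eqref{eq:tail}, we find that except with probability
$n^{-9/2}$,
\begin{equation} \label{eq:escape}
\alpha_{i,\nu(y)}\geq1-\eps\quad\text{for some }y\in F'\setminus Z.
\end{equation}
So with probability $1-O(n^{-2})$, the event $\mathcal E$ occurs and
\eqref{eq:escape} holds for all $n^2$ pairs $(i,j)$. Assume this.

Given a core allocation, let $i$ be a firm with $u_i=\umin$ and let $j$ be its
worker. Then $\nu$ agrees with $\mu$ on $F'$, so by (C3) and (C2),
\[
u_y\leq1-v_{\nu(y)}\leq u_x+1-\alpha_{x,\nu(y)}
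\qquad(x\in F,\ y\in F').
\]
Thus the sets $S_r=\{y\in F':u_y\leq\umin+\eps+r\theta\}$ satisfy
$N(S_r)\subseteq S_{r+1}$, and $S_0\setminus Z\neq\emptyset$ by
\eqref{eq:escape}.

Comparing $Z$ with the empty set gives $|N(Z)|\leq2|Z|\leq2n/5$. The block
$Z\times\nu(F'\setminus N(Z))$ therefore has at least $n/10$ workers. All its
entries are below $1-\theta$, so $|Z|<n/10$ by $\mathcal E$. As long as
$|S_r|<n/10$ we may thus compare $Z$ with $S_r\cup Z$, which gives
\[
2|S_r\setminus Z|\leq|N(S_r\cup Z)|-|N(Z)|
=|N(S_r)\setminus N(Z)|\leq|S_{r+1}\setminus Z|.
\]
Since $2^R>n$, this doubling cannot last for $R$ steps. Hence
$|S_R|\geq n/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tight} for $k=0$]
By symmetry, Claim~\ref{cl:tenth} holds for workers too. On $\mathcal E$, the
resulting sets of firms and workers contain a pair with
$\alpha_{ij}\geq1-\theta$. By (C2),
\[
1-\theta\leq u_i+v_j\leq\umin+\vmin+2\eps+2R\theta.
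\]
So with probability $1-O(n^{-2})$, every core allocation satisfies
\eqref{eq:floor} with $\delta=\eta$.
\end{proof}

In balanced markets this order cannot be improved.

\begin{proposition} \label{pr:lower}
If $k=0$, then with probability tending to $1$, every core allocation has two
agents on the same side whose payoffs differ by $\Omega(\log(n)/n)$.
\end{proposition}

\begin{proof}
Let $x=\log(n)/(3n\max g)$. A given row has no entry above $1-x$ with
probability at least $(1-\log(n)/(3n))^n\geq n^{-1/2}$. Rows are independent,
so such a row exists with probability tending to $1$, and then
$\umin+\vmin\leq1-x$ by (C3). On $\mathcal E$, (C2) gives
$\max_iu_i+\max_jv_j\geq1-\theta$. The ranges of $u$ and $v$ therefore add up
to at least $x-\theta$.
\end{proof}

\subsection{Unbalanced markets}

\begin{proof}[Proof of Theorem~\ref{th:tight} for $k\geq1$]
There are $n+1$ sets $W'\subset W_0$ of size $n$. With probability $1-O(1/n)$,
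the balanced bound holds in all the submarkets $(F,W')$, and, by
\eqref{eq:tail}, every row of $\alpha$ has an entry of at least $1-\eps$.
Assume this, and let $(\mu,u,v)$ be a core allocation of the whole market.

Fix $W'$. As in the proof of Corollary~\ref{cor:shares}, the submarket has a
core allocation $(\mu',u',v')$ with lowest salary $0$, and hence with
$u'_i\geq1-\eta$ for all $i$. Set $v'_j=\eta$ for $j\notin W'$, so that
$(u',v')$ satisfies (C2) on all of $F\times W$. Let
\[
S=\{i\in F:u_i<u'_i\},\qquad T=\{j\in W:v_j>v'_j\}.
\]
A worker $j\in T$ has $v_j>0$, so she has an employer $i$ under $\mu$, and
$u_i=\alpha_{ij}-v_j<\alpha_{ij}-v'_j\leq u'_i$. Hence $|T|\leq|S|$. A firm
$i\in S$ has $u'_i>0$, so it has a worker $j\in W'$ under $\mu'$, and
$v_j\geq\alpha_{ij}-u_i>\alpha_{ij}-u'_i=v'_j$. Hence $|S|\leq|T\cap W'|$.

It follows that $T\subseteq W'$, so all workers outside $W'$ earn at most
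$\eta$. Every worker lies outside some $W'$, so all salaries are at most
$\eta$. Applying (C2) to the largest entry of each row gives
$\umin\geq1-\eps-\eta$, and \eqref{eq:floor} follows with $\delta=\eps+\eta$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

The proof of Theorem~\ref{th:main} uses two economic facts. A well-paid worker
must have a low-profit employer, and a low-profit firm cannot be very
productive with a poorly paid worker. Randomness enters only through
inequality \eqref{eq:blocks}.

The same conclusion therefore holds for any matrix with entries in $[0,1]$
whose poor blocks satisfy \eqref{eq:blocks}, and it would be interesting to
know which natural models of correlated productivities have this property. We
have also not addressed the best constant in Theorem~\ref{th:tight}, or how
the dispersion decreases as $k$ grows.

\end{document}
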